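# BROWDER–TIKHONOV REGULARIZATION OF NONCOERCIVE QUASI-MIXED EQUILIBRIUM PROBLEMS: ALMOST EVERYWHERE CONVERGENCE AND THE HILBERT–SCHMIDT THRESHOLD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Browder–Tikhonov regularization of noncoercive quasi-mixed equilibrium problems in separable reflexive Banach spaces. The operator is maximal monotone and everywhere defined, and the bifunction is continuous and concave–convex. The constraint set is $\mathscr K(Bx+b)$, where $\mathscr K$ has a closed convex graph and its argument stays inside its domain. The coupling $B$ takes values in a Hilbert space $U$ embedded in the parameter space $Y$, and its squared increments are dominated by the monotonicity of the operator. The noise is of smaller order than the regularization parameter. First, if the embedding is $\gamma$-radonifying, we show for almost every offset $b$ that the problem is solvable exactly when there is a bounded sequence of regularized solutions. Second, for the same offsets, the regularized solution sets converge strongly to a set with one point in each component of the solution set. Finally, when $Y$ is a Hilbert space, the condition means that the embedding is Hilbert–Schmidt, and it is necessary. For every other embedding there is a problem that is solvable for almost every $b$, while its regularized solutions tend to infinity.

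**Keywords.** Browder–Tikhonov regularization; Gaussian measure; Hilbert–Schmidt embedding; Maximal monotone operator; Quasi-mixed equilibrium problem.

## 1. Introduction

Let $X$ be a separable reflexive Banach space, let $Y$ be a separable Banach space, and let $U$ be a separable Hilbert space continuously embedded in $Y$. All spaces are real. For $b\in Y$, we consider the quasi-mixed equilibrium problem (QMEP): find $x\in\mathscr K(Bx+b)$ and $x^*\in F(x)$ such that

$$\langle x^*,y-x\rangle+\Theta(x,y)\ge 0,\quad\forall y\in\mathscr K(Bx+b).\tag{1.1}$$

Here $F:X\rightrightarrows X^*$ is maximal monotone, $\Theta$ is a concave–convex bifunction, $\mathscr K:Y\rightrightarrows X$ has a closed convex graph, and $B:X\to U$ may be nonlinear. The bifunction plays the role of the sum $\Psi+\Phi$ in [1]. Implicit obstacles, state-dependent gradient bounds and moving sets all have the form $\mathscr K(Bx+b)$.

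Given inexact data and a regularizer $\mathscr R$, the regularized problem (RQMEP) is to find $x_n\in\mathscr K(Bx_n+b_n)$ and $x_n^*\in F_n(x_n)$ such that

$$\langle x_n^*+\varepsilon_n\mathscr R x_n,y-x_n\rangle+\Theta_n(x_n,y)\ge0,\quad\forall y\in\mathscr K(Bx_n+b_n).\tag{1.2}$$

If $B=0$, then (1.1) is a mixed equilibrium problem, and the theory begun by Browder [2] gives a complete answer; see [3]. When the noise is $o(\varepsilon_n)$, the regularized solutions are bounded if and only if the problem is solvable. In that case they converge strongly to the solution selected by $\mathscr R$.

Much less is known when the constraint depends on the state. Giannessi and Khan [4] studied the regularization of noncoercive quasi-variational inequalities. Khan, Tammer and Zalinescu [5] gave conditions under which bounded regularized solutions converge strongly, and further conditions which imply boundedness. In [1], Su, Liu and Papageorgiou proved that the regularized quasi-mixed problems are solvable when the constraint sets have a common point. They also proved weak subsequential convergence, assuming that the regularized solutions are bounded. Kanzow and Steck [6] obtained strong convergence of their approximations for strongly monotone operators, and Alphonse, Hintermüller and Rautenberg [7] proved stability of extremal solutions under an order structure. These results do not decide whether solvability alone produces bounded regularized solutions, or which solutions are approximated.

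We answer both questions for almost every offset $b$. The operator, including any right-hand side contained in it, stays fixed. It may be noncoercive, and the solution set may be unbounded and disconnected. Besides the standing assumptions of Section 2, we need two conditions on the coupling:

- $|Bx-By|_U^2\le c\,\langle x^*-y^*,x-y\rangle$ for $x^*\in F(x)$ and $y^*\in F(y)$, on bounded sets, with no restriction on the size of $c$;
- the embedding $U\subset Y$ is $\gamma$-radonifying, which means Hilbert–Schmidt if $Y$ is a Hilbert space.

Theorem 5.1 shows that Browder's conclusion then holds on every component of the solution set. One exceptional set of offsets serves for all the regularizers, parameter sequences and perturbations allowed in Section 5. Theorem 6.1 shows that, for a Hilbert space $Y$, the Hilbert–Schmidt condition is necessary even for boundedness. Two examples show that neither the first condition nor the exceptional set can be removed.

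The use of generic parameters in equilibrium theory goes back to Debreu [8]. Infinite-dimensional forms of Sard's theorem are known for smooth Fredholm maps [9] and for continuously differentiable shifts on Wiener space [12]. Lipschitz equations with finitely many unknowns were treated in [10, 11]. Our equations are nonsmooth and have infinitely many unknowns. We borrow Minty's parametrization [13], which also underlies Mignot's differentiability theorem [14]. The passage from semigroup averages to pointwise estimates is in the spirit of Ambrosio, Bruè and Trevisan [15]. The main additional steps are a dimension-free proof that the parametrized equation maps null sets to null sets (Lemma 4.3), and a comparison principle that needs no local solvability (Theorem 4.1).

Section 2 lists the assumptions and the quoted results. Section 3 constructs multipliers and the Minty parametrization. In Section 4 we prove that all solutions are regular for almost every offset. Section 5 contains the convergence theorem, and Section 6 the converse results.

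## 2. Preliminaries

The norms of $X$, $Y$ and their duals are denoted by $\|\cdot\|$. Hilbert norms and inner products are denoted by $|\cdot|$ and $(\cdot,\cdot)$. The letter $c$ stands for constants that may change from line to line. We use the following assumptions.

$(H_F)$ $F:X\rightrightarrows X^*$ is maximal monotone and $\mathscr D(F)=X$.

$(H_\Theta)$ $\Theta:X\times X\to\mathbb R$ is continuous, concave in the first variable and convex in the second, and $\Theta(x,x)=0$.

$(H_{\mathscr K})$ The graph of $\mathscr K:Y\rightrightarrows X$ is closed and convex. We put $V=\operatorname{int}\mathscr D(\mathscr K)$.

$(H_B)$ $B:X\to U$ is bounded on bounded sets. For each $r>0$ there is $c_r>0$ such that
$$|Bx-By|_U^2\le c_r\langle x^*-y^*,x-y\rangle$$
whenever $\|x\|,\|y\|\le r$, $x^*\in F(x)$ and $y^*\in F(y)$.

$(H_U)$ The embedding $U\subset Y$ is $\gamma$-radonifying. That is, $\sum_k g_ku_k$ converges in mean square in $Y$, where $(u_k)$ is an orthonormal basis of $U$ and the $g_k$ are independent standard normal variables.

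Condition $(H_U)$ holds if $U$ is finite-dimensional, and it always implies that the embedding is compact.

**Definition 2.1.** (a) An offset $b\in Y$ is *admissible* if the closure of $b+B(X)$ in $Y$ is contained in $V$.

(b) A subset of $Y$ is *negligible* if all its translates are null sets for one Borel probability measure on $Y$. "Almost every $b$" means every $b$ outside a negligible set.

For Borel sets, (b) is Christensen's notion of a Haar null set [16].

We use three standard facts about monotone operators in reflexive spaces [17]. An everywhere defined monotone operator is locally bounded. The sum of two maximal monotone operators is maximal monotone if one of them is everywhere defined. A coercive maximal monotone operator is onto. In particular, $(H_F)$ and $(H_B)$ make $B$ continuous. For Rademacher's theorem and the area formula we refer to [21], and for analytic sets and measurable selections to [22].

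**Theorem 2.1** (Robinson–Ursescu; see [18]). *Assume $(H_{\mathscr K})$. If $v\in V$, then every neighborhood of a point of $\mathscr K(v)$ meets $\mathscr K(w)$ for all $w$ near $v$.*

We next fix a Gaussian measure. The facts about such measures that we use are in [19].

**Lemma 2.1.** *Under $(H_U)$, there is a centered Gaussian measure $\gamma$ on $Y$ whose Cameron–Martin space $H$ is dense in $Y$ and contains $U$ with compact embedding.*

*Proof.* Apart from an initial segment, split $\sum g_ku_k$ into finite blocks, the $j$-th of which has $L^2$-norm at most $4^{-j}$. Put $\lambda_k=2^j$ on block $j$, and $\lambda_k=1$ on the initial segment. Let $(y_k)$ be dense in the unit ball of $Y$, and let $\gamma$ be the law of
$$\sum_k\lambda_kg_ku_k+\sum_k2^{-k}g_k'y_k,$$
with independent standard normal coefficients. Then $H$ contains every $y_k$, and $|u|_H^2\le\sum_k\lambda_k^{-2}(u,u_k)_U^2$ for $u\in U$. ∎

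Define $Q:Y^*\to H$ by $(Qm,h)=\langle m,h\rangle$ for $h\in H$. This operator is injective and has dense range. Choose an orthonormal basis $e_k=Qe_k^*$ of $H$, and put
$$\Pi_nz=\sum_{k\le n}\langle e_k^*,z\rangle e_k,\qquad H_n=\Pi_nY.$$
If $Y$ is finite-dimensional, we let $\Pi_n=I$ for large $n$.

Let $G$ have law $\gamma$. Then $\Pi_nG$ is standard normal in $H_n$, is independent of $G-\Pi_nG$, and converges to $G$ in mean. Jensen's inequality and Fernique's theorem give

$$\mathbb E\,e^{p\|\Pi_nG\|}\le\mathbb E\,e^{p\|G\|}<\infty\qquad(p>0).\tag{2.1}$$

For $z\in Y$ and dyadic $\sigma\in\{2^{-j}:j\ge1\}$, put
$$z_\sigma=\sqrt{1-\sigma^2}\,z+\sigma G.$$
The following is Stein's pointwise convergence theorem, applied to the Ornstein–Uhlenbeck semigroup.

**Theorem 2.2** ([20, Chapter III]). *If $f\in L^2(\gamma)$ is a Borel function, then $\mathbb Ef(z_\sigma)\to f(z)$ as $\sigma\to0$, for $\gamma$-almost every $z$.*

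**Lemma 2.2.** *Let $f$ be a Borel map from $Y$ to a separable Hilbert space, with $|f|\in L^4(\gamma)$. For $\gamma$-almost every $z$ and every $K>0$,*
$$\lim_{\sigma\to0}\ \sup_{h\in H,\ |h|\le K\sigma}\mathbb E|f(z_\sigma+h)-f(z)|=0.$$

*Proof.* Apply Theorem 2.2 to $|f-a|^2$, with $a$ in a countable dense set. It follows that $\mathbb E|f(z_\sigma)-f(z)|^2\to0$ almost everywhere. By the Cameron–Martin formula and the Cauchy–Schwarz inequality, the supremum is at most $e^{K^2/2}\big(\mathbb E|f(z_\sigma)-f(z)|^2\big)^{1/2}$. ∎

## 3. Minty Inequalities and Multipliers

Throughout Sections 3–5, we assume $(H_F)$, $(H_\Theta)$, $(H_{\mathscr K})$, $(H_B)$ and $(H_U)$. We begin by absorbing the bifunction into the operator. The next lemma is due to Iusem [23]; we include a short proof.

**Lemma 3.1.** *The operator $A_\Theta(x)=\partial[\Theta(x,\cdot)](x)$ is maximal monotone and everywhere defined.*

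*Proof.* The values are nonempty because $\Theta(x,\cdot)$ is convex and continuous. Let $a_x\in A_\Theta(x)$, $a_y\in A_\Theta(y)$ and $y_t=y+t(x-y)$. Concavity gives
$$0=\Theta(y_t,y_t)\ge t\Theta(x,y_t)+t(1-t)\langle a_y,x-y\rangle.$$
Dividing by $t$ and letting $t\downarrow0$, we obtain $\langle a_x,y-x\rangle\le\Theta(x,y)\le\langle a_y,y-x\rangle$. Thus $A_\Theta$ is monotone.

Suppose that $(x,a)$ is monotonically related to its graph. With $x_t=x+t(y-x)$ and $a_t\in A_\Theta(x_t)$, we have
$$\langle a,y-x\rangle\le\langle a_t,y-x\rangle\le\Theta(x_t,y)/(1-t).$$
Letting $t\downarrow0$ gives $a\in A_\Theta(x)$. ∎

By the subdifferential sum rule, (1.1) is unchanged if $(F,\Theta)$ is replaced by $(F+A_\Theta,0)$. This replacement preserves $(H_F)$ and $(H_B)$. We therefore assume $\Theta=0$ in all proofs.

For $v\in V$, let $S(v)$ be the solution set of the *frozen problem*: find $x\in\mathscr K(v)$ and $x^*\in F(x)$ such that

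$$\langle x^*,y-x\rangle\ge0,\quad\forall y\in\mathscr K(v).\tag{3.1}$$

The sum of $F$ and the normal cone to $\mathscr K(v)$ is maximal monotone. This yields Minty's description (compare [1, Corollary 3.3]):

$$S(v)=\{x\in\mathscr K(v):\langle y^*,y-x\rangle\ge0\ \text{ for all }y\in\mathscr K(v),\ y^*\in F(y)\}.\tag{3.2}$$

Hence $S(v)$ is closed and convex. It may be empty.

**Lemma 3.2.** *Let $v\in V$, $x\in\mathscr K(v)$ and $x^*\in X^*$ satisfy (3.1).*

*(a) There is $m\in Y^*$, called a multiplier, such that*
$$\langle x^*,y-x\rangle\ge\langle m,w-v\rangle,\quad\forall w\in Y,\ y\in\mathscr K(w).\tag{3.3}$$

*(b) Any two such quadruples $(v,m,x,x^*)$ and $(v',m',x',x'^*)$ satisfy*
$$\langle x^*-x'^*,x-x'\rangle\le\langle m-m',v-v'\rangle.\tag{3.4}$$

*(c) Let $A_n$ be everywhere defined monotone operators that are locally bounded uniformly in $n$, and let $\bar v\in V$. There are $\rho,c>0$ such that $\|m\|\le c(1+\|x\|)$ whenever $\|v-\bar v\|\le\rho$ and $x^*\in A_n(x)$ for some $n$.*

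*Proof.* The function $w\mapsto\inf\{\langle x^*,y-x\rangle:y\in\mathscr K(w)\}$ is convex and vanishes at $v$. By Theorem 2.1 it is bounded above near $v$, so it has a subgradient $m$ there. This proves (a). Adding two instances of (3.3) proves (b).

For (c), take a ball around a point of $\mathscr K(\bar v)$ on which the $A_n$ are uniformly bounded. Choose $\rho$ so that this ball contains a point $y\in\mathscr K(w)$ whenever $\|w-\bar v\|\le2\rho$. For $y^*\in A_n(y)$,
$$\langle m,w-v\rangle\le\langle x^*,y-x\rangle\le\langle y^*,y-x\rangle\le c(1+\|x\|).$$
Now take the supremum over $\|w-v\|\le\rho$. ∎

Let $\Gamma$ be the set of triples $(v,m,x)$ such that $v\in V$, $x\in S(v)$, and (3.3) holds for some $x^*\in F(x)$. By (3.4) and $(H_B)$, the map $B$ is constant on each $S(v)$.

Fix $R\in\mathbb N$, and let $\Gamma_R$ be the part of $\Gamma$ where $\|m\|,\|x\|\le R$. Let $Z=H\times U$, with squared norm $|h|_H^2+c_R^{-1}|u|_U^2$. The next proof is an extension argument of Debrunner–Flor type [24].

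**Lemma 3.3.** *There are maps $\mathbf m:Y\to Y^*$ and $\mathbf u:Y\to U$, with $\|\mathbf m\|\le R$ and $\mathbf u$ bounded, such that $M=Q\mathbf m$ and $N=(M,\mathbf u):Y\to Z$ satisfy*
$$|N(z)-N(z')|^2\le\langle\mathbf m(z)-\mathbf m(z'),z-z'\rangle,\quad\forall z,z'\in Y.\tag{3.5}$$
*Moreover, $\mathbf m(v+Qm)=m$ and $\mathbf u(v+Qm)=Bx$ for all $(v,m,x)\in\Gamma_R$.*

*Proof.* Let $R'$ bound $|Bx|_U$ for $\|x\|\le R$. Consider families of triples $(z_i,m_i,u_i)$ with $\|m_i\|\le R$, $|u_i|_U\le R'$ and
$$\Delta_{ij}:=|(Qm_i-Qm_j,u_i-u_j)|_Z^2-\langle m_i-m_j,z_i-z_j\rangle\le0.$$
By (3.4) and $(H_B)$, the triples $(v+Qm,m,Bx)$ coming from $\Gamma_R$ form such a family. Extend it to a maximal one. Since $Q$ is injective, $z_i$ determines $(m_i,u_i)$. It remains to show that every $z\in Y$ occurs.

Put
$$f_i(m,u)=|(Qm-Qm_i,u-u_i)|_Z^2-\langle m-m_i,z-z_i\rangle.$$
For a finite convex combination $(\bar m,\bar u)=\sum\lambda_i(m_i,u_i)$, we have
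$$\sum_i\lambda_if_i(\bar m,\bar u)=\tfrac12\sum_{i,j}\lambda_i\lambda_j\Delta_{ij}\le0.$$
By the minimax theorem, any finitely many of the convex inequalities $f_i\le0$ have a common solution in the product of the two balls. That product is compact, and the $f_i$ are lower semicontinuous, for the weak\* and weak topologies. So all the inequalities have a common solution $(m,u)$. By maximality, $(z,m,u)$ belongs to the family. ∎

By (3.5), $N$ is continuous and $|N(z+h)-N(z)|\le|h|$ for $h\in H$. Since $H$ is dense in $Y$, the map $\mathbf m$ is weak\* continuous. Define
$$g=M+\mathbf u:Y\to H,\qquad T(z)=z-g(z).$$
Then $g=M+CN$, where the operator $C:Z\to H$, $C(h,u)=u$, is compact. Furthermore,

$$T(v+Qm)=v-Bx\quad\text{for }(v,m,x)\in\Gamma_R.\tag{3.6}$$

Thus the solutions of (1.1) represented in $\Gamma_R$ give solutions of $T(z)=b$.

## 4. Regular Solutions of Quasi-mixed Equilibrium Problems

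We keep $R$ and the maps above fixed. Let $\partial_kN(z)$ be the derivative of $N$ in the direction $e_k$ if it exists, and zero otherwise. Partial derivatives of linear images of $N$ are defined from these. By (3.5),
$$|\partial_kN|^2\le(\partial_kM,e_k)\le1.$$
Put $\theta_n=\sum_{k\le n}(\partial_kM,e_k)$ and $\theta=\lim\theta_n$.

If $f:Y\to H_n$ is a linear image of $N$, write $\operatorname{div}f=\sum_{k\le n}(\partial_kf,e_k)$. For every $a\in Y$ and $\sigma>0$, Gaussian integration by parts gives

$$\mathbb E\big(f(a+\sigma\Pi_nG),\Pi_nG\big)=\sigma\,\mathbb E\operatorname{div}f(a+\sigma\Pi_nG).\tag{4.1}$$

Apply this to $\Pi_nM$, conditionally on $G-\Pi_nG$, and let $n\to\infty$. We obtain

$$\mathbb E\langle\mathbf m(a+\sigma G),G\rangle=\sigma\,\mathbb E\theta(a+\sigma G).\tag{4.2}$$

In particular, $\theta(a+\sigma G)$ is almost surely finite.

For $0\le\sigma\le1$, let $\gamma_{n,\sigma}$ be the law of $G+\sigma\Pi_nG'$, where $G'$ is an independent copy of $G$. Put $\kappa=1+\sigma^2$ and
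$$D^*f(z)=\kappa^{-1}(f(z),\Pi_nz)-\operatorname{div}f(z).$$

**Lemma 4.1.** *For each $p>0$, the integrals of $\exp(p\theta_n)$ and $\exp(pD^*\Pi_ng)$ with respect to $\gamma_{n,\sigma}$ are bounded uniformly in $n$ and $\sigma$.*

*Proof.* Under $\gamma_{n,\sigma}$, the vector $\Pi_nz$ is normal with covariance $\kappa I$ and is independent of $z-\Pi_nz$. Suppose that $I+f$ is injective on each coset of $H_n$, and let $\nabla f$ denote the derivative along $H_n$. The area formula gives

$$\int|\det(I+\nabla f)|\exp\Big(-\frac{(f,\Pi_nz)}\kappa-\frac{|f|^2}{2\kappa}\Big)\,d\gamma_{n,\sigma}\le1.\tag{4.3}$$

First take $f=s\Pi_nM$ with $s>0$. Injectivity follows from monotonicity. Every eigenvalue $\lambda$ of $\nabla\Pi_nM$ has real part in $[0,1]$, so
$$|1+s\lambda|\ge1+s\operatorname{Re}\lambda\ge(1+s)^{\operatorname{Re}\lambda}.$$
The determinant in (4.3) is therefore at least $(1+s)^{\theta_n}$. Also, $f$ is bounded uniformly in $n$, and $(f,\Pi_nz)\le sR\|\Pi_nz\|$. By (2.1) and the Cauchy–Schwarz inequality, the integrals of $(1+s)^{\theta_n/2}$ are uniformly bounded. Since $s$ is arbitrary, the first assertion follows.

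Now let $s=6p$. Choose $r$ so that $C'=(I-\Pi_r)C$ has norm at most $1/(2s)$, and write
$$g=M+\Pi_rCN+C'N.$$
The first two terms satisfy
$$D^*\Pi_nM\le R\|\Pi_nz\|,\qquad D^*\Pi_n\Pi_rCN\le c\,(1+|\Pi_{\min(n,r)}z|).$$
Both upper bounds have uniformly bounded exponential moments of every order.

For the third term, take $f=-s\Pi_nC'N$. Its Lipschitz constant along $H_n$ is at most $1/2$, and $\|\nabla f\|_{HS}^2\le\theta_n/4$. The power series of the logarithm gives
$$\log\det(I+\nabla f)\ge\operatorname{div}f-\|\nabla f\|_{HS}^2.$$
Hence (4.3) bounds the integrals of $\exp(sD^*\Pi_nC'N-\theta_n/4)$. By the first assertion and the Cauchy–Schwarz inequality, the integrals of $\exp(3pD^*\Pi_nC'N)$ are bounded. Hölder's inequality with three factors completes the proof. ∎

Taking $\sigma=0$ shows that $\theta\in L^p(\gamma)$ for every finite $p$. Where $\theta(z)<\infty$, define $N'(z):H\to Z$ by $N'(z)e_k=\partial_kN(z)$. Elsewhere put $N'(z)=0$. Then $\|N'(z)\|_{HS}^2\le\theta(z)$.

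**Lemma 4.2.** *For $\gamma$-almost every $z$, the following statements hold.*

*(a) There is $c_z>0$ such that, for every $K>0$, all sufficiently small dyadic $\sigma$, and all $h\in H$ with $|h|\le K\sigma$,*
$$\mathbb E\langle\mathbf m(z_\sigma+h)-\mathbf m(z+h),z_\sigma-z\rangle\le c_z\sigma^2.$$

*(b) $N(z+h)=N(z)+N'(z)h+o(|h|)$ as $h\to0$ in $H$.*

*Proof.* Take $z$ with $\theta(z)<\infty$ at which Lemma 2.2 holds for $\theta\mathbf 1_{\{\theta<\infty\}}$ and for $N'$, the latter with the Hilbert–Schmidt norm. We have

$$z_\sigma-z=\sigma G-\nu_\sigma z,\qquad 0\le\nu_\sigma:=1-\sqrt{1-\sigma^2}\le\sigma^2.\tag{4.4}$$

By (4.2), the expectation in (a) is at most $\sigma^2\mathbb E\theta(z_\sigma+h)+2R\sigma^2\|z\|$. Thus (a) holds with $c_z=\theta(z)+2R\|z\|+1$.

Put $N_\sigma(h)=\mathbb EN(z_\sigma+h)$. By (a) and (3.5), for small $\sigma$,
$$|N_\sigma(h)-N(z+h)|\le\sqrt{c_z}\,\sigma\qquad(|h|\le K\sigma).$$
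For $h\in H_n$, the theorems of Rademacher and Fubini give
$$N_\sigma(h)-N_\sigma(0)=\int_0^1\mathbb EN'(z_\sigma+sh)h\,ds.$$
By Lemma 2.2 and the density of $\bigcup H_n$,
$$|N_\sigma(h)-N_\sigma(0)-N'(z)h|\le o(1)|h|,$$
uniformly for $|h|\le K\sigma$. Given a small $h\ne0$, choose $\sigma$ with $K\sigma/2<|h|\le K\sigma$. It follows that
$$\limsup_{h\to0}\frac{|N(z+h)-N(z)-N'(z)h|}{|h|}\le\frac{4\sqrt{c_z}}K.$$
Since $K$ is arbitrary, (b) follows. ∎

The next lemma transfers properties of almost every $z$ to *all* solutions of $T(z)=b$, for almost every $b$.

**Lemma 4.3.** *If $A\subset Y$ is a $\gamma$-null Borel set, then $T(A)$ is $\gamma$-null.*

*Proof.* The set $T(A)$ is analytic. Suppose that it has positive measure. By the Jankov–von Neumann selection theorem and Lusin's theorem, $T$ has a continuous right inverse with values in $A$ on a compact set of positive measure. It therefore suffices to treat compact $A$.

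Put $g_n=\Pi_ng$. Since $g(A)$ is compact in $H$,
$$\tau_n:=\sup_A\|g-g_n\|\to0.$$
Choose $\sigma=\sigma_n\in(0,1]$ with $\sigma_n\to0$ and $\tau_n/\sigma_n^2\to0$. Let $L$ be the norm of the map $(h,u)\mapsto h+u$ from $Z$ to $H$. Let $\lambda>0$, and let $\chi:Y\to[0,1]$ be Lipschitz and equal to $1$ on $A$. Denote by $\varphi_\sigma$ the centered normal density on $H_n$ with covariance $\sigma^2I$. Define
$$W_n=\exp\big(\lambda\chi+\tfrac12L^2\theta_n-\operatorname{div}g_n\big),$$
$$I_n(b)=\int_{H_n}W_n(b+\xi)\,\varphi_\sigma\big(\xi-g_n(b+\xi)\big)\,d\xi.$$

**Step 1.** We bound $I_n$ from below on $T(A)$.

Let $b=T(z)$ with $z\in A$. Substitute $\xi=g_n(z)+\sigma\zeta$, and put
$$z'=b+\xi=z-(g-g_n)(z)+\sigma\zeta,\qquad k=\frac{g_n(z')-g_n(z)}\sigma.$$
With $\zeta$ standard normal in $H_n$, we get
$$I_n(b)=\mathbb E\big[W_n(z')\exp\big((\zeta,k)-\tfrac12|k|^2\big)\big].$$
By (4.1), $\mathbb E(\zeta,k)=\mathbb E\operatorname{div}g_n(z')$. By (3.5) and (4.1),
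$$\sigma^2\mathbb E|k|^2\le L^2\,\mathbb E\langle\mathbf m(z')-\mathbf m(z),z'-z\rangle\le L^2\big(\sigma^2\mathbb E\theta_n(z')+2R\tau_n\big).$$
Jensen's inequality now gives
$$\log I_n(b)\ge\lambda\,\mathbb E\chi(z')-L^2R\tau_n/\sigma_n^2.$$
Since $\mathbb E\|z'-z\|\le\tau_n+\sigma_n\mathbb E\|G\|$, we conclude that $\liminf I_n(b)\ge e^\lambda$.

**Step 2.** We bound the integral of $I_n$ from above.

On each coset of $H_n$, use $z=b+\xi$ as a variable and integrate first in $\Pi_nb$. This produces the factor
$$(\varphi_1*\varphi_\sigma)(\Pi_nz-g_n(z))\le\varphi_{\sqrt\kappa}(\Pi_nz)\exp\big(\kappa^{-1}(g_n(z),\Pi_nz)\big).$$
By Lemma 4.1,
$$\int I_n\,d\gamma\le\int\exp\big(\lambda\chi+\tfrac12L^2\theta_n+D^*g_n\big)\,d\gamma_{n,\sigma}\le c\Big(\int e^{2\lambda\chi}\,d\gamma_{n,\sigma}\Big)^{1/2},$$
where $c$ is independent of $n$, $\lambda$ and $\chi$.

The measures $\gamma_{n,\sigma_n}$ converge weakly to $\gamma$. Step 1 and Fatou's lemma therefore give
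$$e^\lambda\gamma(T(A))\le c\Big(\int e^{2\lambda\chi}d\gamma\Big)^{1/2}.$$
Letting $\chi$ decrease to $\mathbf 1_A$, we obtain $\gamma(T(A))\le ce^{-\lambda}$. Finally, let $\lambda\to\infty$. ∎

Fix a Borel set $Y_0$ of full measure on which Lemma 4.2 holds. At $z\in Y_0$, the derivative $g'(z):H\to H$ is compact. Put $T'(z)=I-g'(z)$.

**Lemma 4.4.** *The set $\{T(z):z\in Y_0,\ T'(z)\text{ is not invertible}\}$ is $\gamma$-null.*

*Proof.* The points $z$ in question can be covered by countably many Borel sets $A$ of such points, each with the following properties. For some $n$ and $r>0$, the sets $g(A)$ and $\Pi_nA$ have diameter at most $r/2$ in $H$, and
$$\|(I-\Pi_n)g'(z)\|\le\tfrac14,\qquad|g(z+h)-g(z)-g'(z)h|\le\tfrac14|h|$$
for $z\in A$ and $|h|\le r$.

Fix one such $A$ and $a\in\ker\Pi_n$. Let $A_a=\{z\in A:(I-\Pi_n)T(z)=a\}$, a subset of $a+H$. If $z,z'\in A_a$, then
$$h:=z'-z=\Pi_nh+(I-\Pi_n)(g(z')-g(z)).$$
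Hence $|h|\le r$. It follows that $|(I-\Pi_n)h|\le|h|/2$, and so $|h|\le2|\Pi_nh|$. Thus $A_a=a+\zeta(D)$, where $D=\Pi_nA_a$ is measurable and $\zeta:D\to H$ is Lipschitz. Extend $\zeta$ to a Lipschitz map on $H_n$, and put $f(\xi)=T(a+\zeta(\xi))-a$. Then $f:H_n\to H$ is Lipschitz and $f(D)\subset H_n$.

Let $\xi\in D$ be a density point at which $\zeta$ is differentiable, and let $z=a+\zeta(\xi)$. The derivative $f'(\xi)=T'(z)\zeta'(\xi)$ has its range in $H_n$. Suppose that this range is all of $H_n$. Since $(I-\Pi_n)T'(z)$ maps $H\ominus H_n$ onto itself, $T'(z)$ is onto. It is then invertible by the Fredholm alternative, a contradiction.

By the area formula, $f(D)$ is Lebesgue null in $H_n$. This set is the section over $a$ of the analytic set $T(A)$, so Fubini's theorem completes the proof. ∎

Frozen problems arbitrarily close to a solvable one may have no solution. The following property supplies enough solvable ones for a comparison argument.

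**Definition 4.1.** A triple $(v,m,x)\in\Gamma$ is *regular* if there is a compact linear operator $\Lambda:U\to U$, with $I-\Lambda$ invertible, that has the following property. For all sequences $0<t_n\to0$, $q_n\in U$ with $|q_n|_U\le t_n$, and $m_n\in Y^*$, there are $(v_n',m_n',x_n')\in\Gamma$ such that $(m_n')$ is bounded and

$$x_n'\to x,\qquad|Bx_n'-Bx-\Lambda q_n|_U=o(t_n),\tag{4.5}$$

$$\langle m_n-m_n',v+q_n-v_n'\rangle\le o(t_n^2)(1+\|m_n\|).\tag{4.6}$$

**Theorem 4.1.** *Let $\mathscr E$ be the set of all $v-Bx$ such that $(v,m,x)\in\Gamma$ is not regular. Then every translate of $\mathscr E$ is $\gamma$-null.*

*Proof.* Translating the argument of $\mathscr K$ translates $\mathscr E$ and leaves $\gamma$ unchanged. It is therefore enough to show that $\mathscr E$ is null. We may consider each $\Gamma_R$ separately.

**Step 1.** We remove a null set of offsets.

Let $O$ run through a countable base of open subsets of $X$, and put
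$$D_O=\{v+Qm:(v,m,x)\in\Gamma_R,\ x\in O\}.$$
These sets are analytic. Indeed, give the $R$-ball of $Y^*$ its weak\* topology. The quadruples $(v,m,x,x^*)$ defining $\Gamma_R$ then form a closed subset of a Polish space, on which $v+Qm$ is continuous.

Apply Lemma 2.2 to the indicator of a Borel subset of $D_O$ of the same measure. We obtain a null Borel set $A\supset Y\setminus Y_0$ such that, for all $O$, all $z\in D_O\setminus A$ and all $K>0$,

$$\inf_{|h|\le K\sigma}\mathbb P(z_\sigma+h\in D_O)\to1\quad\text{as }\sigma\to0.\tag{4.7}$$

By Lemmas 4.3 and 4.4, for $\gamma$-almost every $b$, each solution of $T(z)=b$ lies outside $A$ and has an invertible derivative $T'(z)$. Fix such a $b$, and let $(v,m,x)\in\Gamma_R$ satisfy $v-Bx=b$. By (3.6), $z=v+Qm$ is one of these solutions.

**Step 2.** We define $\Lambda$.

Write $N'(z)=(P,P_1)$, so that $T'(z)=I-P-P_1$. By (3.5),
$$|Ph|^2+c_R^{-1}|P_1h|_U^2\le(Ph,h).$$
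If $Ph=h$, then $P_1h=0$, hence $T'(z)h=0$ and $h=0$. Since $P$ is compact, $I-P$ is invertible. Let $\Lambda$ be the restriction of $P_1(I-P)^{-1}$ to $U$. It is compact, and
$$(I-\Lambda)q=T'(z)(I-P)^{-1}q.$$
So $I-\Lambda$ is injective, and therefore invertible.

**Step 3.** We construct the comparison points.

Fix a small $\tau>0$. Let $|q|_U\le t$ and $\tilde m\in Y^*$. In this step, all constants are independent of $\tau,t,q,\tilde m$. The required smallness of $t$ depends on $\tau$, but not on $q$ or $\tilde m$. Put
$$p=Q\tilde m-M(z)-P(I-P)^{-1}q,\qquad h=(I-P)^{-1}(q+\tau t\hat p),$$
where $\hat p=p/|p|$, or $\hat p=0$ if $p=0$. Choose a dyadic $\sigma$ with $\tau^2t/2<\sigma\le\tau^2t$. Then $|h|\le ct\le2c\tau^{-2}\sigma$. Choose $O\ni x$ of diameter less than $\tau$, and consider the three events
$$z_\sigma+h\in D_O,$$
$$\langle\mathbf m(z_\sigma+h)-\mathbf m(z+h),z_\sigma-z\rangle\le4c_z\sigma^2,$$
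$$\langle\mathbf m(z+h)-\tilde m,G\rangle\le0.$$
For small $t$, the first has probability greater than $3/4$, by (4.7). The second has probability at least $3/4$, by Lemma 4.2(a) and Markov's inequality, since its left side is nonnegative. The third has probability at least $1/2$. Fix an outcome in all three.

Then $z':=z_\sigma+h=v'+Qm'$ for some $(v',m',x')\in\Gamma_R$ with $\|x'-x\|<\tau$. The second event, (3.5) and Lemma 4.2(b) give, for small $t$,
$$N(z')=N(z)+N'(z)h+O(\tau^2t).$$
In particular, $|Bx'-Bx-\Lambda q|_U\le c\tau t$.

Next, $v+q-v'=k-(z_\sigma-z)$, where
$$k=q-h+M(z')-M(z)=-\tau t\hat p+O(\tau^2t)\quad\text{in }H.$$
Also $Q(\tilde m-m')=p+O(\tau t)$. Thus, for small $\tau$,
$$\langle\tilde m-m',k\rangle\le-(\tau-c\tau^2)t|p|+c\tau^2t^2\le c\tau^2t^2.$$
The second and third events, together with (4.4), give
$$\langle m'-\tilde m,z_\sigma-z\rangle\le4c_z\sigma^2+\sigma^2(R+\|\tilde m\|)\|z\|.$$
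Adding these inequalities, we obtain
$$\langle\tilde m-m',v+q-v'\rangle\le c\tau^2t^2(1+\|\tilde m\|).$$
Apply this construction to $(t_n,q_n,m_n)$, with $\tau=\tau_n\to0$ sufficiently slowly. This proves (4.5) and (4.6). ∎

## 5. Convergence and Boundedness of Regularized Solutions

We impose the following conditions on the regularizer and the inexact data.

$(H_{\mathscr R})$ $\mathscr R:X\to X^*$ is maximal monotone. For some $a>0$,
$$\|\mathscr Rx\|\le a(1+\|x\|),\qquad\langle\mathscr Rx,x\rangle\ge a^{-1}\|x\|^2-a.$$
Moreover, $\langle\mathscr Rx_k-\mathscr Rx,x_k-x\rangle\to0$ implies $x_k\to x$.

$(H_1)$ $F_n$ satisfies $(H_F)$, and the Hausdorff distance between $F_n(x)$ and $F(x)$ is at most $\delta_n(1+\|x\|)$.

$(H_2)$ $\Theta_n$ satisfies $(H_\Theta)$, and $|\Theta_n(x,y)-\Theta(x,y)|\le\delta_n(1+\|x\|)\|x-y\|$.

$(H_3)$ $\|b_n-b\|\le\delta_n$, $\ 0<\varepsilon_n\to0$, and $\delta_n/\varepsilon_n\to0$.

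The duality mapping $J$ satisfies $(H_{\mathscr R})$ when $X$ and $X^*$ are locally uniformly convex, which can be arranged by renorming.

Denote the solution sets of (1.1) and (1.2) by $\Sigma(b)$ and $\Sigma_n$. A nonempty closed convex set $S\subset X$ contains exactly one point $x$ such that $\langle\mathscr Rx,y-x\rangle\ge0$ for all $y\in S$. We call it the *$\mathscr R$-point* of $S$. For $\mathscr R=J$, it is the point of least norm.

**Theorem 5.1.** *Assume $(H_F)$, $(H_\Theta)$, $(H_{\mathscr K})$, $(H_B)$ and $(H_U)$. Let $b$ be admissible and lie outside the negligible set $\mathscr E$ of Theorem 4.1.*

*(i) The connected components of $\Sigma(b)$ are closed and convex, and $B$ is constant on each of them. Every bounded set meets only finitely many components.*

*Suppose also that $(H_{\mathscr R})$ and $(H_1)$–$(H_3)$ hold. Let $\Sigma^\dagger(b)$ be the set of $\mathscr R$-points of the components.*

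*(ii) Every bounded sequence $x_k\in\Sigma_{n_k}$, with $n_k\to\infty$, has a subsequence that converges strongly to some $x^\dagger\in\Sigma^\dagger(b)$.*

*(iii) For every $x^\dagger\in\Sigma^\dagger(b)$, there are $x_n\in\Sigma_n$, defined for all large $n$, such that $x_n\to x^\dagger$ and $|Bx_n-Bx^\dagger|_U=o(\sqrt{\varepsilon_n})$.*

*Proof.* The support function of $A_\Theta(x)$ is the directional derivative of $\Theta(x,\cdot)$ at $x$. Hence $(H_2)$ bounds the Hausdorff distance between $A_{\Theta_n}(x)$ and $A_\Theta(x)$ by $\delta_n(1+\|x\|)$. After doubling $\delta_n$, we may assume $\Theta_n=\Theta=0$.

Put $A_n=F_n+\varepsilon_n\mathscr R$. These operators are locally bounded uniformly in $n$. In Steps 1 and 2, we also allow the exact data $\varepsilon_n=\delta_n=0$.

Let $v_n\to v\in V$, and let $x_n$ solve the frozen problem for $A_n$ at $v_n$. Write the corresponding element of $A_n(x_n)$ as
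$$f_n+d_n+\varepsilon_n\mathscr Rx_n,\qquad f_n\in F(x_n),\quad\|d_n\|\le\delta_n(1+\|x_n\|).$$
For large $n$, Lemma 3.2 provides multipliers with $\|m_n\|\le c(1+\|x_n\|)$. If $(v',m',x')\in\Gamma$, with corresponding element $f'\in F(x')$, then (3.4) reads

$$\langle f_n-f',x_n-x'\rangle+\langle d_n+\varepsilon_n\mathscr Rx_n,x_n-x'\rangle\le\langle m_n-m',v_n-v'\rangle.\tag{5.1}$$

**Step 1.** If $x_n\rightharpoonup\bar x$, then $\bar x\in S(v)$ and $Bx_n\to B\bar x$ in $U$.

The graph of $\mathscr K$ is weakly closed, so $\bar x\in\mathscr K(v)$. For $y\in\mathscr K(v)$ and $y^*\in F(y)$, monotonicity and (3.3) give
$$\langle y^*,y-x_n\rangle\ge\langle m_n,v-v_n\rangle-\langle d_n+\varepsilon_n\mathscr Rx_n,y-x_n\rangle.$$
The right side tends to zero, so $\bar x\in S(v)$ by (3.2). Now use (5.1) with $v'=v$ and $x'=\bar x$, and apply $(H_B)$.

**Step 2.** We linearize the coupling near a solution.

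Let $x\in S(v)$ with $v=Bx+b$. Choose a multiplier for $x$, and let $\Lambda$ be the operator of Definition 4.1. Suppose that
$$v_n=b_n+Bx+q_n,\qquad|q_n|_U\le t_n,\qquad 0<t_n\to0.$$
We claim that

$$|Bx_n-Bx-\Lambda q_n|_U=o(t_n)\tag{5.2}$$

in each of the following cases:

(a) $(x_n)$ is bounded and $\varepsilon_n=o(t_n^2)$;

(b) $x$ is the $\mathscr R$-point of $S(v)$, and $t_n$ is a constant multiple of $\sqrt{\varepsilon_n}$.

In case (b), we also claim that $x_n\to x$.

Take the comparison points of Definition 4.1 for $t_n$, $q_n$ and $m_n$. We have $v_n=v+q_n+(b_n-b)$, and $\delta_n=o(t_n^2)$ in both cases. Thus (4.6), (5.1) and the bound on $m_n$ give

$$\langle f_n-f_n',x_n-x_n'\rangle+\varepsilon_n\langle\mathscr Rx_n,x_n-x_n'\rangle\le o(t_n^2)(1+\|x_n\|)^2.\tag{5.3}$$

In case (a), it follows from $(H_B)$ that $|Bx_n-Bx_n'|_U=o(t_n)$. Together with (4.5), this is (5.2).

In case (b), drop the first term of (5.3), which is nonnegative. We get
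$$\langle\mathscr Rx_n,x_n-x_n'\rangle\le o(1)(1+\|x_n\|)^2.$$
By $(H_{\mathscr R})$, the sequence $(x_n)$ is bounded. Since $x_n'\to x$, it follows that $\limsup\langle\mathscr Rx_n,x_n-x\rangle\le0$. By Step 1, every weak cluster point of $(x_n)$ lies in $S(v)$, so $\liminf\langle\mathscr Rx,x_n-x\rangle\ge0$. Therefore $\langle\mathscr Rx_n-\mathscr Rx,x_n-x\rangle\to0$, and $x_n\to x$. The second term of (5.3) is now $o(t_n^2)$, and (5.2) follows as in case (a).

**Step 3.** We prove (i).

Since $B$ is constant on each $S(v)$, the set $\Sigma(b)$ is the disjoint union of the closed convex sets $S(v)$ with $v\in b+B(\Sigma(b))$. Suppose that a bounded sequence $x_n\in\Sigma(b)$ has distinct values $v_n=Bx_n+b$. The embedding $U\subset Y$ is compact and $b$ is admissible. Along a subsequence, we therefore have $v_n\to v\in V$ and $x_n\rightharpoonup x$.

Step 1 with exact data gives $x\in S(v)$, $v=Bx+b$, and $q_n:=Bx_n-Bx\to0$. Moreover, $q_n\ne0$ for large $n$. Step 2(a), with $t_n=|q_n|_U$, gives $(I-\Lambda)q_n=o(|q_n|_U)$. This contradicts the invertibility of $I-\Lambda$. Hence each bounded set meets finitely many of these sets $S(v)$, and they are the components of $\Sigma(b)$.

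**Step 4.** We prove (ii).

Relabel the sequence so that $x_n\in\Sigma_n$. As in Step 3, we may assume that $Bx_n+b_n\to v\in V$ and $x_n\rightharpoonup\bar x\in S(v)$, with $v=B\bar x+b$. Let $x$ be the $\mathscr R$-point of $S(v)$. Then $x\in\Sigma^\dagger(b)$ and $q_n:=Bx_n-Bx\to0$.

If $|q_n|_U/\sqrt{\varepsilon_n}\to\infty$ along a subsequence, Step 2(a) gives the same contradiction as before. So $|q_n|_U=O(\sqrt{\varepsilon_n})$, and Step 2(b) gives $x_n\to x$.

**Step 5.** We prove (iii).

The operator $A_n$ is maximal monotone, strictly monotone and coercive. Its frozen problem at $w\in V$ therefore has a unique solution $\xi_n(w)$. For $w'$ near $w$, Lemma 3.2 gives
$$\varepsilon_n\langle\mathscr R\xi_n(w')-\mathscr R\xi_n(w),\xi_n(w')-\xi_n(w)\rangle\le c\,(1+\|\xi_n(w')\|)\|w'-w\|.$$
As $w'\to w$, condition $(H_{\mathscr R})$ shows first that $\xi_n(w')$ stays bounded, and then that $\xi_n(w')\to\xi_n(w)$. Thus $\xi_n$ is continuous.

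Let $x=x^\dagger$, and let $U_n$ be the closed ball of radius $\sqrt{\varepsilon_n}$ in $U$. The set $b_n+Bx+U_n$ is compact in $Y$, and it lies in $V$ for large $n$. Hence
$$\Phi_n(q)=B\xi_n(b_n+Bx+q)-Bx$$
defines a continuous map from $U_n$ to $U$ with compact range. Step 2(b) applies to every sequence $q_n\in U_n$, so
$$\sup_{q\in U_n}|\Phi_n(q)-\Lambda q|_U=o(\sqrt{\varepsilon_n}).$$
For large $n$, the compact continuous map $(I-\Lambda)^{-1}(\Phi_n-\Lambda)$ sends $U_n$ into itself. By Schauder's theorem it has a fixed point $q_n$. This point satisfies $\Phi_n(q_n)=q_n$ and $|q_n|_U=o(\sqrt{\varepsilon_n})$.

Put $x_n=\xi_n(b_n+Bx+q_n)$. Then $Bx_n=Bx+q_n$, so $x_n\in\Sigma_n$. By Step 2(b), $x_n\to x$. ∎

**Corollary 5.1.** *Under all the assumptions of Theorem 5.1,*
$$\operatorname{dist}(0,\Sigma_n)\to\operatorname{dist}(0,\Sigma^\dagger(b)),$$
*where the distance to the empty set is $+\infty$. In particular, (1.1) is solvable if and only if the problems (1.2) have a bounded sequence of solutions for large $n$. If $\mathscr R=J$, the limit equals $\operatorname{dist}(0,\Sigma(b))$.*

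*Proof.* Part (ii) bounds the lower limit, and part (iii) bounds the upper limit. ∎

**Remark 5.1.** The constraint sets need not have a common point, and frozen problems near a solution need not be solvable. If $Y$ is finite-dimensional, then $(H_U)$ is automatic and $\mathscr E$ has Lebesgue measure zero.

**Example 5.1.** Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Take $X=H^1(\Omega)$, $Y=C(\overline\Omega)$ and $U=H^s(\Omega)$ with $s>d/2$. Condition $(H_U)$ follows by extension to a torus and Kolmogorov's continuity criterion.

Let $A$ be a bounded linear operator from $X$ to a Hilbert space; it may be compact. Put $F=A^*A+F_0$, where $F_0$ satisfies $(H_F)$. Put $B=B_0\circ A$, where $B_0$ has values in $U$ and is Lipschitz on bounded sets. Then $(H_B)$ holds.

For the implicit obstacle constraint $y\le Bx+b$, every $b$ is admissible. For the gradient constraint $|\nabla y|\le Bx+b$, every strictly positive $b$ is admissible, provided that $B_0\ge0$. In both cases, Theorem 5.1 applies without any smallness or order assumption on $B_0$.

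## 6. Necessity of the Assumptions

In this section, $X$ is a Hilbert space, $\Theta=0$, $\mathscr R=I$, and there is no noise. In each construction $V=Y$, so every offset is admissible.

**Theorem 6.1.** *Let $Y$ be a separable Hilbert space, and suppose that the embedding $U\subset Y$ is not Hilbert–Schmidt. Then there are a separable Hilbert space $X$, data satisfying $(H_F)$, $(H_{\mathscr K})$ and $(H_B)$, a sequence $0<\varepsilon_n\to0$, and a Borel set $E\subset Y$ with the following properties.*

*(i) The complement of $E$ is negligible, and $E$ is not.*

*(ii) For every $b\in E$, problem (1.1) is solvable, but $\|x\|\ge n/2$ for all $n$ and all $x\in\Sigma_n$.*

*Proof.* We may rescale the norm of $U$ so that $\|u\|\le|u|_U/2$. There is an orthonormal sequence $(u_i)$ in $U$ that is orthogonal in $Y$ and satisfies
$$\sum_i\beta_i^2=\infty,\qquad\beta_i:=\|u_i\|.$$
For a compact embedding, take its singular vectors. Otherwise the embedding is bounded below on an infinite-dimensional subspace, in which the vectors can be chosen inductively. For $s\in Y$, write $s_i=(s,u_i/\beta_i)_Y$, and use the same notation for the coordinates of $b$.

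**Step 1.** We construct the data.

Split the indices into finite blocks $I_j$ with $j^9\le\sum_{i\in I_j}\beta_i^2\le2j^9$. For $i\in I_j$, put
$$\ell_i=\alpha_j/\beta_i,\qquad\omega_i=\alpha_j\beta_i,$$
where $\alpha_j>0$ is so small that $\sum_{i\in I_j}\ell_i^2\le2^{-j}$. Also put
$$\mu_j=\alpha_j/j,\qquad\eta_j=j^{-8},\qquad\rho_j=\alpha_jj^6/2.$$
Define $\ell_i$-periodic functions by the following formulas for $0\le r\le\ell_i$:
$$\psi_i(r)=\beta_i^{-1}(\omega_i-|r-\omega_i|)_+,$$
$$\phi_i(r)=\min\big\{\alpha_j,\ 3\beta_i^{-1}\min(r,\omega_i-r)_+\big\}.$$
Let $a_i(r)=\int_0^r(\psi_i')^2$. Then $|a_i(r)|\le2|r|+2\ell_i$. Write $\Delta$ for the increment between two arguments. The Cauchy–Schwarz inequality gives

$$|\Delta\psi_i|^2\le\Delta a_i\,\Delta r,\qquad|\Delta\phi_i|^2\le9\,\Delta a_i\,\Delta r.\tag{6.1}$$

Put
$$\psi^j(s)=\sum_{i\in I_j}\psi_i(s_i)u_i,\qquad d_j(s)=\alpha_j-\max_{i\in I_j}\phi_i(s_i),\qquad\lambda_j(r)=\min\{1,|2jr-1|\}.$$
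Let $P_j$ be the radial projection of $U$ onto its ball of radius $\rho_j$. On $X=Y\times\ell^2\times\ell^2$, with points $x=(s,w,t)$, define
$$\mathscr K(v)=\{v\}\times\ell^2\times\ell^2,\qquad Bx=\sum_j\big[\psi^j(s)-\eta_j\lambda_j(w_j)P_j\psi^j(s)\big],$$
$$F(x)=\Big(9\sum_ia_i(s_i)\frac{u_i}{\beta_i},\ \big(\mu_j^2(w_j-1/j)\big)_j,\ \big(\mu_j^2t_j-\mu_jd_j(s)\big)_j\Big).$$

The operator $F$ is continuous and everywhere defined. The map $B$ is bounded, because $|\psi^j|_U^2\le2^{-j}$. By (6.1) and Young's inequality,
$$\langle\Delta F,\Delta x\rangle\ge4\sum_i\Delta a_i\Delta s_i+\sum_j\mu_j^2|\Delta w_j|^2.$$
Since $2j\eta_j\rho_j=\mu_j$, the increment of the $j$-th term of $B$ has norm at most $2|\Delta\psi^j|_U+\mu_j|\Delta w_j|$. These terms lie in mutually orthogonal subspaces, so $|\Delta B|_U^2\le2\langle\Delta F,\Delta x\rangle$. Thus $(H_F)$, $(H_{\mathscr K})$ and $(H_B)$ hold.

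The problem with regularization parameter $\varepsilon\ge0$ is the system

$$s=Bx+b,\qquad(\mu_j^2+\varepsilon)w_j=\mu_j^2/j,\qquad(\mu_j^2+\varepsilon)t_j=\mu_jd_j(s).\tag{6.2}$$

**Step 2.** We define $E$ and prove (i).

Let $E$ consist of all $b$ such that $b_i\notin\ell_i\mathbb Z$ for every $i$, and such that the following hold for all large $j$:

(A) $b_i\in[0,2\omega_i]+\ell_i\mathbb Z$ for at most $j^{12}/4$ indices $i\in I_j$;

(B) $b_i\in[\eta_j\omega_i/3,\,2\eta_j\omega_i/3]+\ell_i\mathbb Z$ for some $i\in I_j$.

Let $\xi=\sum\xi_iu_i/\beta_i$, where the $\xi_i$ are independent and uniform on $[0,\ell_i]$. Fix $y\in Y$ and take $b=y+\xi$. For a single index $i\in I_j$, the events in (A) and (B) have probabilities $2\beta_i^2$ and $\eta_j\beta_i^2/3$. By Markov's inequality, (A) fails with probability at most $16j^{-3}$. By independence, (B) fails with probability at most $e^{-j/3}$.

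The Borel–Cantelli lemma gives $\mathbb P(y+\xi\in E)=1$ for every $y$. Hence the complement of $E$ is negligible. By Fubini's theorem, every Borel probability measure gives full measure to some translate of $E$. So $E$ is not negligible.

**Step 3.** We solve the exact problem for $b\in E$.

Take $w_j=1/j$, so that $\lambda_j(w_j)=1$. The equation for $s$ splits into finite-dimensional equations, one for each block. Each is solvable by Brouwer's theorem.

For a block satisfying (A) and (B), choose the solution of
$$s_i-(1-\eta_j)\beta_i\psi_i(s_i)=b_i,\qquad i\in I_j.$$
The left side is an increasing bijection that commutes with translation by $\ell_i$. It is the identity outside $[0,2\omega_i]+\ell_i\mathbb Z$, and it equals $\eta_js_i$ on $[0,\omega_i]$. By (A), $|\psi^j(s)|_U\le\rho_j$, so this choice does solve the block equation. By (B), $d_j(s)=0$.

The block solutions define a point $s\in Y$, because the terms of $B$ have square-summable bounds. Only finitely many of the numbers $t_j=d_j(s)/\mu_j$ are nonzero. Thus $(s,w,t)\in X$ solves (6.2) with $\varepsilon=0$.

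**Step 4.** We show that the regularized solutions diverge.

Put $\varepsilon_n=\mu_n^2$. Any solution of (6.2) with $\varepsilon=\varepsilon_n$ has $w_n=1/(2n)$, and therefore $\lambda_n(w_n)=0$. Consequently,
$$s_i-\beta_i\psi_i(s_i)=b_i,\qquad i\in I_n.$$
The left side belongs to $\ell_i\mathbb Z$ whenever $s_i\in[0,\omega_i]+\ell_i\mathbb Z$. Since $b_i\notin\ell_i\mathbb Z$, we have $\phi_i(s_i)=0$ for all $i\in I_n$. Hence $d_n(s)=\alpha_n$ and $t_n=\alpha_n/(2\mu_n)=n/2$. ∎

Combining Theorems 5.1 and 6.1 gives the following characterization.

**Corollary 6.1.** *Let $U\subset Y$ be a continuous embedding of separable Hilbert spaces. The following statements are equivalent.*

*(a) The embedding is Hilbert–Schmidt.*

*(b) For all data satisfying $(H_F)$, $(H_\Theta)$, $(H_{\mathscr K})$ and $(H_B)$, conclusions (i)–(iii) of Theorem 5.1 hold for almost every admissible $b$.*

*(c) For all such data on a Hilbert space $X$, every sequence $0<\varepsilon_n\to0$, and almost every admissible $b$, solvability of (1.1) implies $\liminf\operatorname{dist}(0,\Sigma_n)<\infty$ for the noise-free regularization with $\mathscr R=I$.*

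We do not know whether $(H_U)$ is necessary when $Y$ is a general Banach space. The last two examples concern the other restrictions in Theorem 5.1.

**Example 6.1.** The inequality in $(H_B)$ cannot be omitted, even for an affine coupling of rank one. Let $U=Y=\mathbb R$ and $X=\mathbb R\times\mathbb R\times\ell^2$. Put
$$h_j=\frac{2^{-j}}{4j^2},\qquad\mu_j=\frac{h_j}j,\qquad d_j(s)=\big(h_j-\operatorname{dist}(s,2^{-j}\mathbb Z)\big)_+.$$
The series $a(s)=\sum_j\int_0^s(d_j')^2$ converges locally uniformly. Define $\mathscr K(v)=\{v\}\times\mathbb R\times\ell^2$, $B(s,w,t)=1-w$, and
$$F(s,w,t)=\big(a(s),\ (w-1)^3,\ (\mu_j^2t_j-\mu_jd_j(s))_j\big).$$
As in the proof of Theorem 6.1, $F$ is continuous and monotone.

For Lebesgue almost every $b$, only finitely many $d_j(b)$ are nonzero. For such $b$, problem (1.1) has the unique solution $s=b$, $w=1$, $t_j=d_j(b)/\mu_j$.

The regularized problem also has a unique solution. It has $s=b+\tau$, where $\tau^3=\varepsilon(1-\tau)$. Choose $\tau_j\in(0,2^{-j}]$ with $b+\tau_j\in2^{-j}\mathbb Z$, and put $\varepsilon_j=\tau_j^3/(1-\tau_j)$. For large $j$ we have $\varepsilon_j\le\mu_j^2$. The corresponding solution then satisfies
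$$t_j=\frac{\mu_jh_j}{\mu_j^2+\varepsilon_j}\ge\frac j2.$$

**Example 6.2.** The exceptional set cannot be omitted. Let $X=\mathbb R^2$, $U=Y=\mathbb R$, and
$$\mathscr K(v)=\{v\}\times\mathbb R,\qquad F(s,w)=(s,w-s),\qquad B(s,w)=w-|s-1|.$$
The operator $F$ is strongly monotone and $B$ is Lipschitz, so all the assumptions of Section 2 hold. For $b=0$, the unique solution is $(1,1)$. The regularized problem reduces to
$$\frac{\varepsilon}{1+\varepsilon}\,s+|s-1|=0,$$
which has no solution for any $\varepsilon>0$.
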